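# Graphon Representation of Reproducing Kernel Hilbert Spaces: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The range of a graphon shift operator is a reproducing kernel Hilbert space (RKHS). We ask the converse question: when is a given RKHS the range of a graphon? We determine exactly how much regularity of the kernel guarantees this. Consider the kernels on $[0,1]$ that satisfy $\|k_u-k_v\|^2\le |u-v|\,\eta(|u-v|)$ and whose RKHS contains a strictly positive function. All of these spaces are graphon ranges if and only if

$$\int_0^{1/2}\frac{\eta(\delta)}{\delta\sqrt{\log(1/\delta)}}\,d\delta<\infty .$$

In that case the graphon can be taken continuous, and its powers generate the RKHS of every box power of the kernel. The construction extends to compact domains under a condition that is invariant under relabeling of the nodes, and the amplitude of the underlying symmetric symbol is optimal up to a constant factor. We also obtain a continuously differentiable kernel whose RKHS is the range of a digraphon but of no graphon. The main tool is a multiscale partial coloring argument that chooses a sign for each spectral band.

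## I. Introduction

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$ that describes a limit of dense networks [2]. In graphon signal processing (Gphon-SP), signals are diffused by the integral operator $\boldsymbol T_W$. Parada-Mayorga, Ribeiro, and Bazerque [1] build a theory of filtering on the fact that the range of $\boldsymbol T_W$ is an RKHS, whose kernel is the box product $W\square W$. Repeated diffusions lead to the spaces $\mathcal H(K^{\square n})$ of the box powers of a kernel.

It is natural to ask which signal spaces arise in this way. A nonnegative kernel $K$ can be rescaled into a graphon [1, Theorem 2], but the range of that graphon is $\mathcal H(K\square K)$. This is strictly smaller than $\mathcal H(K)$ whenever $K$ has infinite rank. Our question is therefore the following: *given $K$, is there a graphon whose diffused signals are exactly the elements of $\mathcal H(K)$?*

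The closest earlier construction is the positive square root of $\boldsymbol T_K$. It has the right range and a symmetric square integrable symbol, as used by Bach [3]. That symbol is bounded only when $\sum_i\sqrt{\sigma_i}\,\vartheta_i^2$ is bounded, where $(\sigma_i,\vartheta_i)$ are the eigenpairs of $\boldsymbol T_K$. Conditions of this kind are studied by Steinwart and Scovel [4]. Kashin and Szarek [5] give obstructions to representing Gram matrices by uniformly bounded functions, without a symmetry requirement. Schölpple and Steinwart [6] study inclusions between function spaces and RKHS. To our knowledge, equality with the range of a bounded symmetric symbol has not been examined.

Since the range does not depend on the signs of the eigenvalues of $\boldsymbol T_W$, one can use these signs to create cancellation. For trigonometric series this idea is classical [7]. For general kernels, whose eigenfunctions may concentrate, it leads to a discrepancy problem in the sense of Spencer [8]. Reis and Rothvoss [10] showed that $n$ vectors in the unit ball of $\ell_4$ have a signed sum of $\ell_\infty$ norm $O(n^{1/4})$, and that Hadamard matrices attain this order. We need a version in which the coordinates split from one scale to the next and inherit the errors of their ancestors.

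Our contributions are as follows.

- **(C1)** *Sharp threshold.* We give a necessary and sufficient condition on a modulus of continuity for all the corresponding RKHS to be graphon ranges (Theorem 1).
- **(C2)** *Optimal amplitude.* We determine, up to constants, the worst-case supremum norm of a symmetric symbol that reproduces the RKHS norm within a fixed factor (Theorems 2 and 3).
- **(C3)** *Separation of graphons and digraphons.* We construct a $C^1$ kernel whose RKHS is generated by a directed network limit and by no undirected one (Corollary 2).
- **(C4)** *Multiscale balancing.* We prove a balancing theorem in which the errors of different groups of scales add in squares, even though they are measured in the supremum norm (Lemma 4).

**Organization.** Section II fixes the notation and the regularity classes. Section III states the results and their consequences. Section IV discusses their scope. The proofs are in Appendix A.

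## II. Ranges of Integral Operators in RKHS

Let $\mathcal X$ be a compact metric space with a Borel probability measure $\mu$ of full support. On $[0,1]$ we use Lebesgue measure. A *kernel* is a continuous real positive semidefinite function on $\mathcal X^2$. A *digraphon* is a measurable function $\mathcal X^2\to[0,1]$, and a *graphon* is a symmetric digraphon. We work with real scalars, and the results pass to complex signals by complexification. The letters $C,c$ denote positive absolute constants that may change from line to line.

### A. Ranges and Box Products

For square integrable symbols, write

$$\boldsymbol T_Sf=\int S(\cdot,v)f(v)\,d\mu(v),\qquad (S_1\square S_2)(u,v)=\int S_1(u,z)S_2(z,v)\,d\mu(z).$$

Let $\sigma_i>0$ and $\vartheta_i$ be the nonzero eigenvalues and orthonormal eigenfunctions of $\boldsymbol T_K$. By Mercer's theorem, $\{\sqrt{\sigma_i}\vartheta_i\}$ is an orthonormal basis of $\mathcal H(K)$. Applying this to each box power gives

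$$\mathcal H(K^{\square n})=\operatorname{ran}\boldsymbol T_K^{n/2},\qquad n\ge1. \tag{1}$$

We compare ranges as subspaces of $L_2(\mu)$. For continuous symbols this is the same as comparing them pointwise. By Douglas' range inclusion theorem [13], a symmetric symbol $S$ satisfies $\operatorname{ran}\boldsymbol T_S=\mathcal H(K)$ if and only if, for some $D\ge1$,

$$D^{-2}\,\boldsymbol T_K\preceq \boldsymbol T_S^2\preceq D^2\,\boldsymbol T_K . \tag{2}$$

Nonnegativity of a graphon imposes a separate restriction, because its range contains the degree function $\boldsymbol T_W1\ge0$. We handle this by assuming that $\mathcal H(K)$ contains a strictly positive function. The assumption holds if $\mathcal H(K)$ contains the constants. It also holds if $K\ge0$ and $K(u,u)>0$ for all $u$, since then $\boldsymbol T_K1>0$.

### B. Regularity of a Kernel

With $k_u=K(\cdot,u)$, define the pseudometric $d$ by

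$$d(u,v)^2=\|k_u-k_v\|_{\mathcal H(K)}^2=\sum_i\sigma_i\big(\vartheta_i(u)-\vartheta_i(v)\big)^2. \tag{3}$$

When $K=W\square W$, the quantity $d(u,v)$ is the $L_2$ distance between the neighborhoods of the nodes $u$ and $v$.

**Definition 1.** A *gauge* is a nondecreasing function $\eta:(0,1]\to(0,\infty)$ such that $\eta(\delta)/\delta$ is nonincreasing. A kernel on $[0,1]$ is *$\eta$-smooth* if

$$d(u,v)^2\le |u-v|\,\eta(|u-v|)\qquad\text{for } u\ne v.$$

A kernel on $(\mathcal X,\mu)$ is *$\eta$-regular* if

$$\mu\{v: d(u,v)^2\le\delta\,\eta(\delta)\}\ge\delta\qquad\text{for all }u\in\mathcal X,\ 0<\delta\le1 .$$

Every $\eta$-smooth kernel is $\eta$-regular. Regularity involves only $d$ and $\mu$, so it does not depend on how the nodes are labeled. The quantity that governs our results is

$$\Sigma(\eta)=\eta(1)+\sum_{k\ge0}2^{k/2}\,\eta\big(2^{-2^k}\big)\ \asymp\ \eta(1)+\int_0^{1/2}\frac{\eta(\delta)}{\delta\sqrt{\log(1/\delta)}}\,d\delta .$$

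The comparison follows by splitting the integral at the points $2^{-2^k}$.

## III. Graphon Representation of an RKHS

We begin with the answer to the question in the introduction.

**Theorem 1.** *For a gauge $\eta$, the following are equivalent.*

1. *$\Sigma(\eta)<\infty$.*
2. *If $K$ is an $\eta$-smooth kernel on $[0,1]$ and $\mathcal H(K)$ contains a strictly positive function, then $\mathcal H(K)$ is the range of a graphon.*
3. *If $K$ is an $\eta$-regular kernel on any $(\mathcal X,\mu)$ and $\mathcal H(K)$ contains a strictly positive function, then there is a continuous graphon $W$ on $\mathcal X$ with*
$$\operatorname{ran}\boldsymbol T_W^{\,n}=\mathcal H(K^{\square n})\qquad\text{for every }n\ge1 .$$

*Proof.* See Appendix A-C. ∎

By statement 3, a single network generates all the spaces in the filter bank of [1, Corollary 2].

### A. Symmetric Symbols of Optimal Amplitude

Theorem 1 rests on two matching estimates. For $j\ge0$, we call the span of the eigenfunctions with $2^{-j-1}<\sqrt{\sigma_i}\le2^{-j}$ the *$j$-th band*. Our construction acts on each band separately, after a normalization of $K$.

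**Theorem 2.** *Let $K$ be $\eta$-regular with $\Sigma(\eta)<\infty$. There is a continuous symmetric symbol $S$ such that*

$$\boldsymbol T_K\preceq\boldsymbol T_S^2\preceq4\,\boldsymbol T_K,\qquad \|S\|_\infty^2\le C\big(\|K\|_\infty+\Sigma(\eta)\big).$$

*Proof.* See Appendix A-A. ∎

**Theorem 3.** *For every gauge $\eta$ there is an $\eta$-smooth kernel $K$ on $[0,1]$, with $1\in\mathcal H(K)$ and $\|K\|_\infty\le\eta(1)$, such that every symmetric symbol satisfying (2) has*

$$\|S\|_\infty^2\ge c_D\,\Sigma(\eta).$$

*Here $c_D>0$ depends only on $D$, and $\Sigma(\eta)=\infty$ is allowed.*

*Proof.* See Appendix A-B. ∎

Theorem 3 does not assume that $\boldsymbol T_S$ and $\boldsymbol T_K$ commute. It applies to every symmetric symbol with the prescribed range.

**Example 1.** Negative eigenvalues cannot be avoided in Theorem 2. The kernel

$$K(u,v)=1+\sum_{n\ge2}\frac{\cos2\pi n(u-v)}{(n\log n)^2}$$

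is $\eta$-smooth for $\eta(\delta)=C(2+\log(1/\delta))^{-2}$, and $\Sigma(\eta)<\infty$. However, $\sum_i\sqrt{\sigma_i}=\infty$. A positive operator with a bounded symbol has finite trace, so no such operator satisfies (2).

**Example 2.** For $N\ge2$, consider the kernels with $\|K\|_\infty\le1$ and

$$d(u,v)^2\le\min\{|u-v|,\ N|u-v|^2\}.$$

They have the regularity of the Brownian kernel down to the resolution $1/N$. Here $\eta(\delta)=\min\{1,N\delta\}$ and $\Sigma(\eta)\asymp\sqrt{\log N}$. By Theorems 2 and 3, the smallest amplitude compatible with (2) for $D=2$ has worst-case order $(\log N)^{1/4}$. In contrast, the positive square root has amplitude of order $\log N$ for $K=c\sum_{n=1}^Nn^{-2}\cos2\pi n(u-v)$.

### B. Implications in Gphon-SP

On logarithmic and power scales, the threshold takes the following form.

**Corollary 1.** *Among kernels whose RKHS contains a strictly positive function, the following hold.*

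1. *For $\alpha>0$, the bound $d(u,v)^2=O\big(|u-v|\,\log^{-\alpha}(e/|u-v|)\big)$ on $[0,1]$ guarantees that $\mathcal H(K)$ is a graphon range if and only if $\alpha>1/2$.*
2. *For $\tau>0$, the bound $\liminf_{r\to0}r^{-\tau}\inf_u\mu\{v:d(u,v)\le r\}>0$ guarantees it if and only if $\tau<2$.*

*Proof.* Rescaling $K$ does not change $\mathcal H(K)$ as a set. For statement 1, apply Theorem 1 to $\eta(\delta)=(\alpha+\log(1/\delta))^{-\alpha}$. For statement 2, use a multiple of $\delta^{\min\{1,\,2/\tau-1\}}$ when $\tau<2$, and use $\eta\equiv1$ when $\tau\ge2$. ∎

For a $C^1$ kernel we have $d(u,v)^2=\int_v^u[\partial_1K(t,u)-\partial_1K(t,v)]\,dt$. Hence statement 1 covers every kernel with Hölder continuous first derivatives. Continuity of the derivatives is not enough, and the obstruction comes from symmetry.

**Corollary 2.** *There is a strictly positive kernel $K\in C^1([0,1]^2)$, with $1\in\mathcal H(K)$, such that $\mathcal H(K)$ is the range of a digraphon and is not the range of any graphon.*

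*Proof.* See Appendix A-D. ∎

The directed model in [1, Theorem 4] therefore produces strictly more signal spaces than the undirected one.

## IV. Discussion and Conclusions

We have determined the regularity at which the passage from graphons to RKHS can always be reversed. The critical dimension in the neighborhood metric is two. At that dimension the answer is decided by $\Sigma(\eta)$, which also measures the squared amplitude that a symmetric symbol may need.

The threshold is sharp for classes of kernels, but it is not a necessary condition for an individual kernel. For instance, $K(u,v)=\min(u,v)$ has $d(u,v)^2=|u-v|$, and yet it equals $W\square W$ for the graphon $W=\mathbf 1_{\{u+v\ge1\}}$. We do not give a criterion that decides every individual kernel.

## References

[1] A. Parada-Mayorga, A. Ribeiro, and J. Bazerque, "RKHS representation of algebraic convolutional filters with integral operators," arXiv:2602.19094, 2026.

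[2] L. Lovász, *Large Networks and Graph Limits*. American Mathematical Society, 2012.

[3] F. Bach, "On the equivalence between kernel quadrature rules and random feature expansions," *J. Mach. Learn. Res.*, vol. 18, 2017.

[4] I. Steinwart and C. Scovel, "Mercer's theorem on general domains: On the interaction between measures, kernels, and RKHSs," *Constr. Approx.*, vol. 35, 2012.

[5] B. S. Kashin and S. J. Szarek, "On the Gram matrices of systems of uniformly bounded functions," *Trudy Mat. Inst. Steklova*, vol. 243, 2003.

[6] M. Schölpple and I. Steinwart, "Which spaces can be embedded in reproducing kernel Hilbert spaces?" arXiv:2312.14711.

[7] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed. Cambridge University Press, 1985.

[8] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, 1985.

[9] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, vol. 44, 2015. Numbering as in arXiv:1203.5747.

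[10] V. Reis and T. Rothvoss, "Vector balancing in Lebesgue spaces," arXiv:2007.05634.

[11] M. Lifshits and W. Linde, "Compactness properties of weighted summation operators on trees," *Studia Math.*, vol. 202, 2011.

[12] M. Christ, "A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral," *Colloq. Math.*, vol. 60/61, 1990.

[13] R. G. Douglas, "On majorization, factorization, and range inclusion of operators on Hilbert space," *Proc. Amer. Math. Soc.*, vol. 17, 1966.

---

# Supplementary Material

## Appendix A. Proofs and Auxiliary Results

Throughout, $|\cdot|$ denotes the Euclidean norm of a vector, and $J_k=\{2^k,\dots,2^{k+1}-1\}$.

### A. Proof of Theorem 2

Multiplying $K$ and $\eta$ by a common factor, we assume that $\|K\|_\infty+\Sigma(\eta)=1$. Then $\eta\le1$ and $\sigma_i\le1$. Let $P_j$ be the orthogonal projection onto the $j$-th band. We first construct one symbol for each band and then choose the signs with which they are added.

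#### 1) Partitions

The following is the construction of dyadic cubes in [12]. We include it because no doubling condition is assumed.

**Lemma 1.** *There are finite Borel partitions $\mathcal P_0,\mathcal P_1,\dots$ of $\mathcal X$, each refining the previous one, such that every $I\in\mathcal P_g$ satisfies*

$$\mu(I)\ge2^{-g},\qquad \operatorname{diam}_d(I)^2\le C2^{-g}\eta(2^{-g}).$$

*Proof.* For $i\ge-1$, let $N_i$ be a maximal set with mutual $d$-distances greater than $8^{-i}$. It is finite by compactness. Give each point of $N_{i+1}$ a nearest point of $N_i$ as its parent. Say that an infinite branch $(y_i)$ *represents* $u$ if $d(y_i,u)\le\frac87 8^{-i}$ for all $i$.

The ancestors of a point of $N_L$ nearest to $u$ satisfy these inequalities up to level $L$. By König's lemma, every $u$ is represented. Assign to $u$ its lexicographically first representing branch, and group the points according to the node at level $i$. This gives nested finite partitions. They are Borel, because the set of points represented by some branch through a given node is closed.

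Cells at level $i$ have diameter at most $\frac{16}7 8^{-i}$. If $y\in N_i$ and $d(u,y)\le8^{-i}/4$, every branch representing $u$ has $d(y_{i+1},y)<8^{-i}/2$, and so $y_i=y$. Thus each cell contains a closed ball of radius $8^{-i}/4$. Take for $\mathcal P_g$ the partition at the largest level $i$ with $8^{-i}/4\ge(2^{-g}\eta(2^{-g}))^{1/2}$, and apply $\eta$-regularity. ∎

Let $\mathcal Q_g$ be the partition of $Z=\mathcal X^2$ into products of two cells of $\mathcal P_g$.

#### 2) The symbol of one band

**Lemma 2.** *Suppose that $2^{-j}=b\,2^{-g}$, where $g\ge0$ is an integer and $b^2\ge\eta(2^{-g})$. There is a continuous symmetric symbol $F$ with $\boldsymbol T_F^2=4^{-j}P_j$ such that, for all integers $s\ge0$,*

$$\sum_{Q\in\mathcal Q_{g+s}}\sup_Q|F|^4\le C\,8^sb^4, \tag{4}$$

$$|F(z)-F(z')|\le C\,2^{-s/2}b\quad\text{if $z,z'$ share a cell of }\mathcal Q_{g+s}. \tag{5}$$

*Proof.* If the band is trivial, take $F=0$. Otherwise let $\Psi=2^{-g/2}(\vartheta_i)_i$, with $i$ running over the band. By (3) and Lemma 1,

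$$|\Psi(u)-\Psi(v)|\le\frac{2\cdot2^{g/2}}{b}\,d(u,v)\le C_02^{-s/2} \tag{6}$$

whenever $u,v$ share a cell of $\mathcal P_{g+s}$. For a unit vector $e$ we have $\int\langle\Psi,e\rangle^2d\mu=2^{-g}$. Hence each cell of $\mathcal P_g$ contains a point where $|\langle\Psi,e\rangle|\le1$, and it follows that $|\Psi|\le1+C_0$ everywhere.

For any symmetric orthogonal matrix $U$, the symbol

$$F(u,v)=b\,\langle U\Psi(u),\Psi(v)\rangle$$

therefore satisfies (5), and $\boldsymbol T_F^2=4^{-j}P_j$. It remains to choose $U$ so that (4) holds.

Fix $s$, and let $\Psi'$ consist of $q$ coordinates of $\Psi$. For $I\in\mathcal P_{g+s}$, put $m'_I=2^{g+s}\int_I|\Psi'|^2d\mu$. Then $\sum_Im'_I=2^sq$.

Given $0<\varepsilon\le1+C_0$, let $s'\ge0$ be minimal with $C_02^{-s'/2}\le\varepsilon/2$. Consider a cell of $\mathcal P_{g+s+s'}$ inside $I$ on which $|\Psi'|$ exceeds $\varepsilon$ somewhere. By (6), it contributes at least $2^{-s'}\varepsilon^2/4\ge c\varepsilon^4$ to $m'_I$. Thus $\Psi'(I)$ is covered by closed balls of radius $\varepsilon$ centered at the origin and at no more than $C_1m'_I\varepsilon^{-4}$ other points. This is also trivially true for larger $\varepsilon$.

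If $m'_I=0$, then $\Psi'$ vanishes on $I$. Otherwise use the radii $2^{-i}(2C_1m'_I)^{1/4}$. For $i=0$ the origin is the only center, and in general there are at most $2^{4i}$ centers. Taking differences of successive approximations, we can write

$$\Psi'(u)=\sum_{i\ge1}x_i(u),\qquad |x_i(u)|\le C2^{-i}(m'_I)^{1/4},\qquad u\in I,$$

where $x_i$ takes at most $2^{8i}$ values.

Let $\Psi''$ be a second vector of $q$ coordinates, with masses $m''_{I'}$, and let $O$ be a uniformly random $q\times q$ orthogonal matrix. The moments of a coordinate on the sphere give $(\mathbb E|\langle Ox,y\rangle|^{16})^{1/16}\le C|x||y|/\sqrt q$. Bounding each maximum of sixteenth powers by their sum, we obtain

$$\Big(\mathbb E\sup_{I\times I'}|\langle O\Psi'(u),\Psi''(v)\rangle|^{16}\Big)^{1/16}\le\frac{C(m'_Im''_{I'})^{1/4}}{\sqrt q}\sum_{i,i'\ge1}2^{-(i+i')/2}.$$

Consequently,

$$\mathbb E\sum_{I,I'\in\mathcal P_{g+s}}\sup_{I\times I'}|\langle O\Psi'(u),\Psi''(v)\rangle|^4\le C4^s .$$

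Multiply by $8^{-s}$ and sum over $s$. We find one matrix $O$ for which the sum is at most $C8^s$ for every $s$.

Finally, split $\Psi=(\Psi',\Psi'',\psi)$ into two parts of equal dimension and at most one further coordinate. Set $U(x',x'',t)=(O^{\mathsf T}x'',Ox',t)$. Then $F/b$ is the sum of $\langle O\Psi'(u),\Psi''(v)\rangle$, its transpose, and possibly $\psi(u)\psi(v)$. The last term is covered by the case $q=1$ of the same estimate. This proves (4). ∎

For $k\ge1$, let $b_k$ be the smallest integer power of two that is at least $\max\{2^{-k},\eta(2^{-2^{k-1}})^{1/2}\}$. Then

$$2^{-k}\le b_k\le1,\qquad \sum_{k\ge1}2^{k/2}b_k^2\le C. \tag{7}$$

For $j\in J_k$, put $g_j=j+\log_2b_k$, so that $2^{k-1}\le g_j<2^{k+1}$. Let $F_j$ be given by Lemma 2 with $b=b_k$ and $g=g_j$. For $j=0,1$, use $b=1$ and $g=j$.

We refer to $J_k$ as *block $k$*. Its *coarse cells* are those of $\mathcal Q_{2^{k-1}}$, and its *fine cells* are those of $\mathcal Q_{2^{k+2}}$.

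#### 3) A packing estimate

The next lemma is in the spirit of the entropy bounds for summation operators on trees in [11].

**Lemma 3.** *Let $J\subset J_k$ have $n\ge1$ elements, and put $w=(F_j)_{j\in J}$ and $b=b_k$. Let $T\subset Z$ be finite. Suppose that $|w(z)|>\varepsilon$ for all $z\in T$, and that $|w(z)-w(z')|>\varepsilon$ for distinct $z,z'\in T$ in the same coarse cell. Then*

$$|T|\le Cn^2(b/\varepsilon)^4(1+b/\varepsilon)^6 .$$

*Proof.* For an integer $s\ge0$, let $J(z,z')$ be the set of $j\in J$ such that $z,z'$ share a cell of $\mathcal Q_{g_j+s}$. This is an initial segment of $J$. Summing (5) geometrically from its last element gives

$$\sum_{j\in J(z,z')}|F_j(z)-F_j(z')|^2\le C2^{-s}b^2 .$$

Choose $s$ with $2^s\le C(1+b/\varepsilon)^2$ so that the right side is at most $\varepsilon^2/4$. If distinct $z,z'\in T$ share a coarse cell, then one of $w(z),w(z')$ has norm at least $\varepsilon/4$ on the coordinates $J\setminus J(z,z')$.

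As long as two remaining points of $T$ share a coarse cell, choose such a pair with $J(z,z')$ largest. Remove a member with the property just stated, say $z$, and put $R(z)=J\setminus J(z,z')$. For points that are never removed, put $R(z)=J$. By Cauchy–Schwarz,

$$\sum_{j\in R(z)}|F_j(z)|^4\ge\frac{(\varepsilon/4)^4}{n}\qquad\text{for every }z\in T. \tag{8}$$

Suppose that two points of $T$ share a cell of $\mathcal Q_{g_j+s}$. They then share a coarse cell, so at least one of them is removed. If $z$ is removed first, the maximal choice of its pair gives $j\notin R(z)$. Hence, for fixed $j$, the points with $j\in R(z)$ lie in distinct cells of $\mathcal Q_{g_j+s}$. By (4), the sum over $z$ of the left side of (8) is at most $Cn8^sb^4$. The lemma follows. ∎

#### 4) Choice of signs

We use the partial coloring theorem of Lovett and Meka [9, Theorem 4], with its tolerance sent to zero by compactness.

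> Let $x^0\in[-1,1]^n$, $v_1,\dots,v_m\in\mathbb R^n$, and $c_1,\dots,c_m\ge0$ satisfy $\sum_i e^{-c_i^2/16}\le n/16$. There is $x\in[-1,1]^n$, with at least $n/2$ coordinates in $\{-1,1\}$, such that $|\langle x-x^0,v_i\rangle|\le c_i|v_i|$ for all $i$.

Treating the blocks separately would give the bound $\sum_k2^{k/4}b_k$. The next lemma replaces this sum by a Euclidean norm, which is what the sharp threshold requires.

**Lemma 4.** *For every finite set $\mathcal K$ of blocks there are signs $x_j\in\{-1,1\}$ such that*

$$\Big\|\sum_{k\in\mathcal K}\sum_{j\in J_k}x_jF_j\Big\|_\infty\le C\Big(\sum_{k\in\mathcal K}2^{k/2}b_k^2\Big)^{1/2}. \tag{9}$$

*Proof.* Splitting $\mathcal K$ into three parts, we may assume that its elements are congruent modulo 3. The coarse cells of a block then refine the fine cells of all earlier blocks. By Cauchy–Schwarz, an error of size $C\sum_{k\in\mathcal K}b_k$ is admissible in (9).

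Let $Z_k$ contain one point from each fine cell of block $k$, and let $z^{[k]}\in Z_k$ represent the cell of $z$. By (5),

$$\sum_{j\in J_k}|F_j(z)-F_j(z^{[k]})|\le C2^k2^{-2^k}b_k\le Cb_k .$$

It therefore suffices to bound

$$\Phi_x(z)=\sum_{k\in\mathcal K}\sum_{j\in J_k}x_jF_j(z^{[k]}).$$

We start from $x=0$ and proceed in rounds, keeping $|x_j|\le1$. A coordinate is *free* if $|x_j|<1$. Block $k$ is *active* if its number $n_k$ of free coordinates is at least 64. Put

$$B_k=n_k^{1/4}b_k,\qquad V=\sum_{k\text{ active}}B_k^2 .$$

We construct a round that changes only free coordinates, changes $\Phi_x$ by at most $C\sqrt V$ in supremum norm, and reduces $V$ to at most $0.9V$. This proves the lemma. Indeed, the errors of the rounds form a geometric series. When no active block remains, rounding the remaining free coordinates costs at most $C\sum_kb_k$, by (4). From now on only active blocks are considered.

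*Step 1: Chains.* Let $w_k$ be the vector of the $F_j$ over the free coordinates of block $k$, and set $\varepsilon_{k,\ell}=A2^{-\ell}B_k$ for $\ell\ge0$. Let $T_{k,\ell}\subset Z_k$ be maximal among the sets that satisfy the hypotheses of Lemma 3 with $\varepsilon=\varepsilon_{k,\ell}$. For a large absolute constant $A$, that lemma gives

$$|T_{k,\ell}|\le2^{10\ell}n_k/64 . \tag{10}$$

Add a formal point $*$ with $w_k(*)=0$. By maximality, each $z\in Z_k$ has an image $p_{k,\ell}z\in T_{k,\ell}\cup\{*\}$ with

$$|w_k(z)-w_k(p_{k,\ell}z)|\le\varepsilon_{k,\ell},$$

and this image is either $*$ or lies in the coarse cell of $z$. Set $p_{k,\ell}*=*$. Since the sets $Z_k$ are finite, there is $L\ge1$ with $w_k(p_{k,L}z)=w_k(z)$ for all $k$ and all $z\in Z_k$.

For $z\in Z$, define $\pi_{k,L}z=p_{k,L}z^{[k]}$ and $\pi_{k,\ell-1}z=p_{k,\ell-1}\pi_{k,\ell}z$. Put $e_{k,0}(t)=w_k(t)$, and $e_{k,\ell}(t)=w_k(t)-w_k(p_{k,\ell-1}t)$ for $\ell\ge1$. Then

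$$w_k(z^{[k]})=\sum_{\ell=0}^Le_{k,\ell}(\pi_{k,\ell}z),\qquad |e_{k,\ell}(t)|\le2A2^{-\ell}B_k\quad(\ell\ge1). \tag{11}$$

Each $\pi_{k,\ell}z$ is either $*$ or a point of $T_{k,\ell}$ in the coarse cell of $z$.

*Step 2: The update.* On $\{1,\dots,L\}\times Z$, define the measure

$$\nu=\sum_k\frac{B_k^2}{V}\sum_{\ell=1}^L\frac{2^{-11\ell}}{n_k}\sum_{t\in T_{k,\ell}}\delta_{(\ell,t)} .$$

Its mass is at most 1 by (10). We choose the change $y_k$ of the free coordinates of block $k$ in increasing order of $k$. Write

$$\Delta_k(\ell,z)=2^{2\ell/3}\langle y_k,e_{k,\ell}(\pi_{k,\ell}z)\rangle,\qquad G_{<k}=\sum_{k'<k}\Delta_{k'},\qquad G=\sum_k\Delta_k .$$

The function $G_{<k}(\ell,\cdot)$ is constant on the coarse cells of block $k$. Call $(\ell,z)$ *saturated at stage $k$* if

$$|G_{<k}(\ell,z)|>\Lambda2^{\ell/3}\sqrt V,$$

where the absolute constant $\Lambda$ is fixed below.

If more than $n_k/64$ of the pairs $(\ell,t)$ with $1\le\ell\le L$ and $t\in T_{k,\ell}$ are saturated, we *skip* the block and set $y_k=0$. Otherwise we apply the partial coloring theorem with the following constraints:

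- (a) $\langle y_k,e_{k,0}(t)\rangle=0$ for $t\in T_{k,0}$;
- (b) $|\langle y_k,e_{k,\ell}(t)\rangle|\le12\sqrt\ell\,|e_{k,\ell}(t)|$ for $1\le\ell\le L$ and $t\in T_{k,\ell}$;
- (c) $\langle y_k,e_{k,\ell}(t)\rangle=0$ for every saturated $(\ell,t)$ with $t\in T_{k,\ell}$;
- (d) $\int G_{<k}^{33}\,\Delta_k\,d\nu=0$.

Constraint (d) is one linear equation in $y_k$. Each of the four families contributes at most $n_k/64$ to the sum in the theorem. For (b), this follows from (10) and $\sum_{\ell\ge1}2^{10\ell}e^{-9\ell}<1$. The update therefore exists, and it at least halves $n_k$. By (b) and (11),

$$|\Delta_k|\le CB_k . \tag{12}$$

*Step 3: The error.* Suppose that $(\ell,z)$ is saturated at stage $k$. Then either $\pi_{k,\ell}z=*$, or $(\ell,\pi_{k,\ell}z)$ is also saturated. In both cases $\Delta_k(\ell,z)=0$. A saturated value therefore never changes again during the round, and (12) gives

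$$|G(\ell,z)|\le(\Lambda2^{\ell/3}+C)\sqrt V .$$

By (a) and (11), the change of $\Phi_x(z)$ equals $\sum_{\ell=1}^L2^{-2\ell/3}G(\ell,z)$. Its absolute value is at most $C(\Lambda+1)\sqrt V$.

*Step 4: Progress.* Let $p=34$, and take norms in $L_p(\nu)$. We claim that

$$\|G_{<k}+\Delta_k\|_p^2\le\|G_{<k}\|_p^2+(p-1)\|\Delta_k\|_p^2 . \tag{13}$$

This is clear if the block is skipped or if $\|G_{<k}\|_p=0$. Otherwise, by (d), the convex function $\phi(t)=\|G_{<k}+t\Delta_k\|_p^2$ has a positive minimum at $t=0$. Differentiation and Hölder's inequality give $\phi''\le2(p-1)\|\Delta_k\|_p^2$, which proves (13).

Summing (13) and using (12), we get $\|G\|_p\le C_2\sqrt V$, where $C_2$ does not depend on $\Lambda$.

Saturated pairs remain saturated, and $2^{-11\ell}2^{p\ell/3}\ge1$. Hence the part of $\nu$ that belongs to a skipped block $k$ contributes at least $\frac{B_k^2}{64V}\Lambda^pV^{p/2}$ to $\|G\|_p^p$. It follows that

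$$\sum_{k\text{ skipped}}B_k^2\le64\,(C_2/\Lambda)^p\,V\le V/2$$

if we take $\Lambda=2C_2$. In every other block, $B_k^2$ decreases by a factor of at least $\sqrt2$. The new value of $V$ is thus at most $\big(\tfrac12+\tfrac1{2\sqrt2}\big)V<0.9V$. ∎

#### 5) Conclusion

By (7), the blocks can be divided into consecutive finite groups $\mathcal K_0,\mathcal K_1,\dots$ with $\sum_{k\in\mathcal K_r}2^{k/2}b_k^2\le C4^{-r}$. Apply Lemma 4 to each group and set

$$S=F_0+F_1+\sum_{r\ge0}\Big(\sum_{k\in\mathcal K_r}\sum_{j\in J_k}x_jF_j\Big).$$

The series over $r$ converges uniformly. Thus $S$ is continuous and symmetric, and $\|S\|_\infty\le C$. Each $\boldsymbol T_{F_j}$ preserves its band and vanishes on the orthogonal complement, so

$$\boldsymbol T_S^2=\sum_{j\ge0}4^{-j}P_j . \tag{14}$$

This operator lies between $\boldsymbol T_K$ and $4\boldsymbol T_K$. ∎

### B. Proof of Theorem 3

By scaling, assume that $\eta(1)=1$. It suffices to obtain $\|K\|_\infty\le C$ and $d(u,v)^2\le C|u-v|\eta(|u-v|)$, since we may then divide $K$ by $C$. The eigenfunctions below all concentrate at one common point, and they also carry Walsh patterns on a Cantor set. These patterns play the role of the Hadamard matrices in [8], [10].

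#### 1) The kernel

Fix a smooth function $\beta$ supported in $[-1,1]$, equal to 1 on $[-\frac12,\frac12]$, and with $\int\beta=0$. We call $\beta((u-t)/r)$ a *bump*, and $[t-r/2,\,t+r/2]$ its *plateau*. For $k\ge0$ and $j\in J_k$, put

$$r_j=16^{-j},\qquad \tilde r_j=2^{-k/2}r_j,\qquad \gamma_k=\tilde r_{2^k},\qquad a_k=\eta\big(2^{-2^{k+5}}\big)^{1/2}.$$

Then $a_k^2\le\eta(\tilde r_j^2)\le\eta(r_j^2)$.

For a sign sequence $\xi=(\xi_0,\xi_1,\dots)$, let $t_k(\xi)=\frac34+\sum_{i=0}^k\xi_i\gamma_i$. Let $\chi_j(\xi)$ be the product of the $\xi_i$ over the positions $i$ of the nonzero binary digits of $j$. These Walsh functions are orthonormal for independent uniform signs. For $j\in J_k$, the function $\chi_j$ depends only on $\xi_0,\dots,\xi_k$.

Define $f_0=1$ and, for $j\in J_k$,

$$f_j(u)=a_k\Big[\sqrt{r_j}\,\beta\Big(\frac{u-1/4}{r_j}\Big)+\sqrt{\tilde r_j}\sum_{\xi\in\{\pm1\}^{k+1}}\chi_j(\xi)\,\beta\Big(\frac{u-t_k(\xi)}{\tilde r_j}\Big)\Big].$$

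All the bumps are supported in $(0,1)$. Distinct centers $t_k(\xi)$ are at least $2\gamma_k\ge2\tilde r_j$ apart, so the bumps of $f_j$ do not overlap. For $j'>j$ we have

$$\sum_{i>k}\gamma_i+\tilde r_{j'}\le\big(\tfrac1{15}+\tfrac1{16}\big)\tilde r_j,\qquad r_{j'}\le r_j/16 .$$

Hence every bump of $f_{j'}$ is supported in the plateau of the corresponding bump of $f_j$. Since bumps have mean zero, the $f_j$ are orthogonal. Their $L_2$ norms are $s_0=1$ and

$$s_j=a_kr_j/\kappa\quad(j\in J_k),\qquad \kappa=\big(\sqrt3\,\|\beta\|_2\big)^{-1}.$$

Set $K(u,v)=\sum_{j\ge0}f_j(u)f_j(v)$. Since $\sum_j\|f_j\|_\infty^2\le C$, this is a kernel with $\|K\|_\infty\le C$. Its eigenpairs are $(s_j^2,\vartheta_j)$ with $\vartheta_j=f_j/s_j$, and $1\in\mathcal H(K)$.

For $\delta=|u-v|>0$,

$$d(u,v)^2\le C\sum_{j\ge1}\ \sum_{r\in\{r_j,\tilde r_j\}}\eta(r^2)\,r\min\{1,\delta/r\}^2 .$$

In the terms with $r^2\le\delta$ we have $\eta(r^2)\le\eta(\delta)$. Both sequences of widths decay geometrically, so these terms sum to at most $C\delta\eta(\delta)$. If $r^2>\delta$, then $\eta(r^2)\le\eta(\delta)r^2/\delta$, and the term is at most $r\delta\eta(\delta)$. Thus $d(u,v)^2\le C\delta\eta(\delta)$.

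#### 2) The matrix of a symmetric symbol

Let $S$ be a symmetric symbol satisfying (2). Below, $C_D$ and $c_D$ are positive constants that depend only on $D$. The operator $\boldsymbol T_S$ vanishes on $\ker\boldsymbol T_K$, so

$$S(u,v)=\sum_{i,j}S_{ij}\vartheta_i(u)\vartheta_j(v)\quad\text{in }L_2 .$$

By (2) and symmetry, $|S_{ij}|\le D\min\{s_i,s_j\}$.

Write $a_{(j)}=a_k$ and $\kappa_j=\kappa$ for $j\in J_k$, and set $a_{(0)}=\kappa_0=r_0=1$. The sequence $a_{(j)}$ is nonincreasing. Hence the numbers $M_{ij}=S_{ij}/\sqrt{r_ir_j}$ satisfy

$$|M_{ij}|\le C_D\min\{a_{(i)},a_{(j)}\}\,4^{-|i-j|}. \tag{15}$$

We also need a lower bound. The square root is operator monotone, so (2) gives $D^{-1}\boldsymbol T_K^{1/2}\preceq|\boldsymbol T_S|\preceq D\boldsymbol T_K^{1/2}$. For $\varphi\in L_2$, put

$$\varphi'=\operatorname{sgn}(\boldsymbol T_S)\varphi,\qquad X=\sum_js_j^{-1}\langle\boldsymbol T_S\varphi,\vartheta_j\rangle^2 .$$

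By Cauchy–Schwarz,

$$\langle|\boldsymbol T_S|\varphi,\varphi\rangle^2=\langle\boldsymbol T_S\varphi,\varphi'\rangle^2\le X\langle\boldsymbol T_K^{1/2}\varphi',\varphi'\rangle\le DX\langle|\boldsymbol T_S|\varphi,\varphi\rangle .$$

Therefore $X\ge D^{-2}\langle\boldsymbol T_K^{1/2}\varphi,\varphi\rangle$. For $\varphi=\sum_{i\in J_k}r_i^{-1/2}\vartheta_i$, this reads

$$\sum_{j\ge0}\frac{\kappa_j}{a_{(j)}}\Big(\sum_{i\in J_k}M_{ij}\Big)^2\ge\frac{2^ka_k}{\kappa D^2}.$$

By (15), the terms with $j\notin J_k$ sum to at most $C_Da_k$. Consequently,

$$\sum_{j\in J_k}\Big(\sum_{i\in J_k}M_{ij}\Big)^2\ge(c_D2^k-C_D)\,a_k^2 . \tag{16}$$

#### 3) Testing the symbol

Fix $m\ge0$, let $N=2^{m+1}-1$, and put $R_j=\sum_{i=0}^N\kappa_iM_{ij}$. For $k\le m$, (15) shows that the indices $i\notin J_k$ contribute a vector of norm at most $C_Da_k$ to $(R_j)_{j\in J_k}$. By (16), there is $k_D$, independent of $m$, such that

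$$\sum_{j\in J_k}R_j^2\ge c_D2^ka_k^2\qquad\text{for }k_D\le k\le m. \tag{17}$$

Let $I$ and $I_\xi$ be the plateaus of the bumps of $f_N$ centered at $1/4$ and $t_m(\xi)$. For $j>N$, the function $\vartheta_j$ has mean zero on both intervals. For $j\in J_k$ with $k\le m$, it equals $\kappa r_j^{-1/2}$ on $I$ and $\kappa2^{-k/4}r_j^{-1/2}\chi_j(\xi)$ on $I_\xi$. The average of $S$ over $I\times I_\xi$ is therefore

$$R_0+\kappa\sum_{k=0}^m2^{-k/4}\sum_{j\in J_k}R_j\chi_j(\xi).$$

Its absolute value is at most $\|S\|_\infty$. Squaring, averaging over $\xi$, and using (17), we obtain

$$\|S\|_\infty^2\ge c_D\sum_{k=k_D}^m2^{k/2}a_k^2 .$$

Let $m\to\infty$. We also have $\|S\|_\infty\ge\|\boldsymbol T_S\|\ge1/D$. Since $\Sigma(\eta)\le C_D+C\sum_{k\ge k_D}2^{k/2}a_k^2$, the theorem follows. ∎

### C. Proof of Theorem 1

Statement 3 implies statement 2, because $\eta$-smooth kernels are $\eta$-regular. If statement 2 holds, the kernel of Theorem 3 admits a bounded symmetric symbol satisfying (2). This forces $\Sigma(\eta)<\infty$, which is statement 1.

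Assume statement 1. Normalize $K$ and construct $S$ as in Appendix A-A. By (1) and (14),

$$\operatorname{ran}\boldsymbol T_S^n=\operatorname{ran}|\boldsymbol T_S|^n=\mathcal H(K^{\square n})\qquad\text{for all }n\ge1.$$

Convergence in $\mathcal H(K)$ implies uniform convergence. Truncating the expansion of a strictly positive element of $\mathcal H(K)$, we therefore find a strictly positive $h$ in a finite sum $E$ of bands. The operator $\boldsymbol T_S$ is invertible on $E$, so $h=\boldsymbol T_Sg$ for some $g\in E$.

For large $t$, the symbol $S_t(u,v)=S(u,v)+t\,h(u)h(v)$ is strictly positive. Moreover,

$$\boldsymbol T_{S_t}=\boldsymbol T_S\big(\mathrm{Id}+t\langle\cdot,h\rangle g\big), \tag{18}$$

and the second factor is invertible unless $1+t\langle g,h\rangle=0$. Choose a large $t$ that avoids this value. Then $\boldsymbol T_{S_t}$ is invertible on $E$ and agrees with $\boldsymbol T_S$ on $E^\perp$, so their powers have the same ranges. The continuous graphon $W=S_t/\|S_t\|_\infty$ proves statement 3. ∎

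### D. Proof of Corollary 2

Use the kernel of Appendix A-B with $\eta(\delta)=(1+\log(1/\delta))^{-1/2}$. Then $a_k^2\asymp2^{-k/2}$ and $\Sigma(\eta)=\infty$, so $\mathcal H(K)$ is not a graphon range.

By the nesting of the bumps, the derivatives $f_j'$ are nonzero on pairwise disjoint sets. For $j\in J_k$,

$$\|f_j'\|_\infty\|f_j\|_\infty\le Ca_k^2\sqrt{r_j/\tilde r_j}\le C2^{-k/4}.$$

Hence $\sum_jf_j'(u)f_j(v)$ converges uniformly, and by symmetry $K\in C^1([0,1]^2)$.

Partition $[0,1]$, up to a null set, into intervals $I_j$ whose lengths are proportional to $\|f_j\|_\infty^2$. Define $S(u,v)=f_j(u)/\sqrt{|I_j|}$ for $v\in I_j$. This symbol is bounded and satisfies $\boldsymbol T_S\boldsymbol T_S^*=\boldsymbol T_K$, so its range is $\mathcal H(K)$. Identity (18) does not use symmetry. Taking $h=1$ in it and rescaling gives a digraphon with the same range.

Finally, add a large constant to $K$ to make it strictly positive. Since $1\in\mathcal H(K)$, this leaves the space unchanged. ∎
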